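# When Can a Truth Spreader Help the Rumor? An Activation-Window Dichotomy for Rumor Mitigation

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the Temporal Competitive Independent Cascade (TCIC) model, a user waits for a random activation window before choosing between rumor and truth. Recent work relies on the claim that an extra truth spreader never increases the expected loss. We determine when this claim holds. Suppose that all users share a window distribution, the rumor has unit delays, and the truth has geometric delays of a fixed mean above one. Then the loss reduction is monotone on every network if and only if the window's probability mass function is nonincreasing. Under any other window distribution, including a positive constant, the loss reduction per user on a suitable network approximates any prescribed [0,1]-valued function of a pool of spreaders that vanishes on the empty set. In particular, two spreaders can each rescue 99% of the users alone and under 1% together. In the same setting, with 0/1 user weights, it is NP-hard to decide whether $n^{\epsilon}$ seeds can rescue weight $n^{1-\epsilon}$ or every seed set $S$ rescues at most $|S|+1$. We also characterize monotonicity and submodularity when both campaigns have unit delays.**

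***Index Terms*—Rumor Mitigation, Activation Windows, Monotonicity, Inapproximability**

## I. Introduction

A platform can counter a rumor by recruiting users to spread the truth [3]. The TCIC model of Simpson et al. [2] describes this contest with two temporal features: the truth may travel more slowly, and a user deliberates for an *activation window* before taking a side. Constant, uniform and decaying windows are all proposed in [2].

Fu et al. [1] use TCIC to maximize the reduction in engagement loss under a group fairness constraint. Their algorithms meet the constraint first and then spend the remaining budget on further seeds. This design rests on their Theorem 1, which states that the loss reduction is monotone in the seed set. They work mainly with windows of length zero and state that their method applies to all windows.

We ask: *for which window distributions is an additional truth spreader always harmless?* The following example shows that some condition is needed.

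**Case Study.** A rumor seed $s$ starts the path $s\to r_1\to r_2\to c\to z$, whose edges have delay 1. A volunteer $x$ has an edge to $c$ with delay 1, and a volunteer $y$ has an edge to $z$ with delay 5. Every transmission succeeds. User $c$ has window 2, and the others have window 0.

**[One spreader]** With seed set $\{y\}$, user $c$ hears the rumor at time 3 and adopts it at time 5. The truth reaches $z$ at time 5, one step ahead of the rumor.

**[Two spreaders]** With seed set $\{x,y\}$, the window of $c$ opens at time 1. It closes at time 3, just as the rumor arrives. With probability $1/2$, user $c$ adopts the rumor and passes it to $z$ at time 4. If $z$ has many followers, recruiting $x$ increases the loss.

TABLE I. PROBABILITY OF ADOPTING THE RUMOR

| Truth seeds | $\emptyset$ | $\{y\}$ | $\{x,y\}$ |
|---|---|---|---|
| User $c$ | 1 | 1 | 1/2 |
| User $z$ | 1 | 0 | 1/2 |

**Challenges and Our Contributions.** The truth can thus speed up the rumor by starting a user's clock early. When windows are random, this happens in some outcomes and must be weighed against the others. A proof of monotonicity therefore cannot fix the window lengths, as the usual possible-world argument does. For the converse, we must exploit an arbitrarily small rise in a given distribution, without choosing any window or delay ourselves.

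**Contributions and Roadmap.** The negative results below assume a common window distribution, unit rumor delays and geometric truth delays.

- If each user's window has a nonincreasing mass function, an extra truth seed harms no user, whatever the delays. If the truth is also never slower than the rumor, the loss reduction is submodular (§ IV).
- If the truth is slower and the mass function rises anywhere, a network can evaluate Boolean formulas of the seed set, negations included (§ V).
- We deduce an exact characterization of monotonicity. For a slower truth and a mass function with a rise, we realize arbitrary set functions approximately and prove hardness that survives a polynomially larger budget (§ VI).

No moment assumption is made on the windows. All results are theoretical.

## II. Related Work

**Rumor Mitigation.** Following Kempe et al. [4], submodularity was established for several competitive cascades without deliberation [3], [5], [6]. Chen et al. [7] introduced geometric meeting delays for a single campaign. Both [1] and [2] show that their TCIC objectives are not submodular, assert monotonicity, and apply the sandwich method of [8]. The reward in [2] depends on arrival times. Our results concern the adoption-based objective of [1].

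**Non-Monotone Competition.** Borodin et al. [9] found non-monotonicity in a competitive threshold model. Closest to our negative results, Tong et al. [10] showed that a positive seed can help misinformation when there are three cascades with user-dependent priorities. They also proved hardness of the form $2^{\log^{1-\epsilon}n}$ for minimizing its spread. Our networks have two cascades, identical users and unbiased tie-breaking, and the failure is caused by timing. Chen and Zhang [11] characterize submodularity in the comparative cascade model through its adoption probabilities. We know of no earlier characterization in terms of deliberation times.

**Borrowed Techniques.** We use Khinchin's representation of a monotone distribution as a mixture of uniform ones [12], and the random tie-breaking orders of [2]. The two-sided induction in Theorem 1 is standard for competing growth [13]. Series-parallel amplification goes back to Moore and Shannon [14].

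## III. Preliminaries

### A. The TCIC Model

Let $G=(V,E,p)$ be a directed graph with $n$ users. Each edge $e$ is *live* with probability $p_e$. It has positive integer delays $d^F_e$ for the rumor $F$ and $d^T_e$ for the truth $T$, which may be random. Each user $v$ has a window $W_v\in\{0,1,\dots\}$ with mass function $f_v$. Variables belonging to different edges or users are independent.

**(1)** Disjoint seed sets $S_F$ and $S$ adopt $F$ and $T$ at time 0. **(2)** A user who adopts a campaign sends it along each live out-edge, and the message arrives after that campaign's delay. **(3)** A non-seed $v$ whose first message arrives at time $t$ decides at time $t+W_v$. She permanently adopts the campaign of a uniformly random message among those received up to and including that time. This is the proportional tie-breaking of [1], [2].

We write $\mathrm{TCIC}(f,q)$ for the homogeneous model in which $f_v=f$, $d^F_e=1$, and $\Pr[d^T_e=j]=q(1-q)^{j-1}$ for $j\ge1$. Here $q\in(0,1]$, and the truth is slower exactly when $q<1$.

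### B. Problem Definition

**Definition 1. (Loss Reduction [1]).** *Given $S_F$ and weights $w(v)\in[0,1]$, let*
$$\mathbb L(S)=\sum_v w(v)\Pr[v\text{ adopts }F\text{ under }S],\qquad \mathbb R(S)=\mathbb L(\emptyset)-\mathbb L(S).$$

A set $S$ *rescues* $v$ if $v$ adopts $F$ under $\emptyset$ but not under $S$. Since delays are finite, a rescued user adopts $T$.

**Definition 2. (Rise).** *A mass function $f$ on $\{0,1,\dots\}$ has a* rise *if $f(k+1)>f(k)$ for some $k\ge0$. Otherwise it is* nonincreasing.

The zero window, uniform windows on $\{0,\dots,k\}$, geometric windows starting at 0, and their mixtures are nonincreasing. Every $f$ with $f(0)=0$ has a rise.

**Problem 1.** *Determine the pairs $(f,q)$ for which $\mathbb R$ is monotone on every network, and determine how badly monotonicity can fail.*

## IV. Problem Characteristics under Nonincreasing Windows

Throughout this section every $f_v$ is nonincreasing. The distributions may differ between users, and the delays are arbitrary.

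**Check-in Worlds.** We replace each window by a schedule that does not depend on when messages arrive. User $v$ draws a period $P_v\ge1$ with
$$\Pr[P_v=j]=j\,\big(f_v(j-1)-f_v(j)\big).$$
These numbers are nonnegative, and their sum is $\sum_{k\ge0}\sum_{j>k}(f_v(j-1)-f_v(j))=1$. Her *check-ins* are the times in a uniformly random residue class modulo $P_v$. She also draws an independent uniform ranking of her in-neighbors. At the first check-in by which she has received a message, she copies the highest-ranked sender heard so far.

A *check-in world* fixes the schedules, rankings, live edges and delays.

**Lemma 1.** *For any seed sets, the check-in process has the same distribution as the TCIC process.*

*Proof.* Given $P_v=j$, the wait from any fixed time to the first check-in at or after it is uniform on $\{0,\dots,j-1\}$. The wait therefore equals $k$ with probability
$$\sum_{j>k}\big(f_v(j-1)-f_v(j)\big)=f_v(k).$$
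The process does not use the schedule of $v$ before her first message arrives. Conditionally on the past, her wait thus has distribution $f_v$, and nothing else about her schedule is used later. Her ranking is first used when she decides, so the sender she copies is uniform among those heard. □

**Monotonicity.** In these worlds, two processes can be compared user by user.

**Theorem 1.** *Suppose every $f_v$ is nonincreasing. Adding truth seeds, removing rumor seeds, shortening truth delays or lengthening rumor delays does not increase any user's probability of adopting $F$. In particular, $\mathbb R$ is monotone.*

*Proof.* Fix a check-in world. Call the original process 1 and the modified process 2. We prove by induction on $t$ that:

- **(i)** whoever adopts $T$ by time $t$ in process 1 does so in process 2;
- **(ii)** whoever adopts $F$ by time $t$ in process 2 does so in process 1.

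Both hold at time 0. Let $t\ge1$. Delays are positive, so the induction hypothesis has two consequences for every $t'\le t$. A truth message received by time $t'$ in process 1 is also received by then in process 2. A rumor message received by time $t'$ in process 2 is also received by then in process 1.

Suppose that in process 1, user $v$ adopts $T$ at time $t$ by copying $y$. She is not a rumor seed in process 2, and we may assume she is not a truth seed there. At her earlier check-ins she had no message in process 1, hence no rumor message in process 2. So if she decides before $t$ in process 2, she adopts $T$.

Otherwise she decides at time $t$, holding the truth message of $y$. Every rumor sender she has heard was also heard in process 1, and so ranks below $y$. She again adopts $T$. This proves (i). Exchanging the two campaigns and the two processes proves (ii). □

Theorem 1 applies to each group's loss separately. For these windows, it justifies the step in [1] that adds seeds after the fairness constraint has been met.

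**Submodularity.** Nonincreasing windows also create no cooperation between seeds on their own.

**Theorem 2.** *Suppose every $f_v$ is nonincreasing and $d_e^T\le d_e^F$ always holds on every edge. In each check-in world, $S$ rescues $v$ if and only if a single member of $S$ does. Hence $\mathbb R$ is a weighted coverage function, and is submodular.*

*Proof.* The proof of Theorem 1 gives the "if" direction. For the converse, let $\tau_S(v)$ be the time at which $v$ adopts either campaign under $S$.

First, $\tau_S(v)\le\tau_\emptyset(v)$, by induction on $\tau_\emptyset(v)$. This is clear for seeds. For a non-seed $v$, the sender she copies under $\emptyset$ adopts no later under $S$, and its message is no slower. That message arrives by the check-in $\tau_\emptyset(v)$.

If $y$ adopts $F$ under $\{u\}$, then (ii) gives $\tau_S(y)\le\tau_\emptyset(y)\le\tau_{\{u\}}(y)$. Therefore:

$(*)$ If a rumor message from $y$ reaches $v$ by time $t$ under $\{u\}$, some message from $y$ reaches $v$ by time $t$ under $S$.

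We now show by induction on $t$ that if $v$ adopts $T$ at time $t$ under $S$, she adopts $T$ by time $t$ under $\{u\}$ for some $u\in S$. For $t=0$, take $u=v$. Otherwise let $y$ be the sender she copies, and let $u$ be the seed that the induction hypothesis gives for $y$. Under $\{u\}$, the truth message of $y$ arrives by time $t$, so $v$ decides at a check-in $t'\le t$.

Suppose she then copies a rumor sender $y'$, necessarily different from $y$. By $(*)$, she has heard $y'$ by time $t'$ under $S$ as well, which forces $t'=t$. She has then heard both $y$ and $y'$ in both processes, but prefers $y$ in one and $y'$ in the other. This contradicts her fixed ranking. □

**Sandwich Approximation.** For arbitrary delays, let $\underline{\mathbb R}(S)$ be the expected weight, over check-in worlds, of the users whom some single member of $S$ rescues. Let $\overline{\mathbb R}$ be the loss reduction after each $d^T_e$ is replaced by $\min(d^T_e,d^F_e)$. Theorems 1 and 2 give the following bounds, as required by [8].

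**Corollary 1.** *If every $f_v$ is nonincreasing, then $\underline{\mathbb R}\le\mathbb R\le\overline{\mathbb R}$, and both bounds are monotone and submodular. All three coincide when the truth is never slower.*

## V. Encoding Formulas in a Network

We now fix $\mathrm{TCIC}(f,q)$ and put
$$a=\min\{k:f(k)>0\},\qquad \beta=f(a),\qquad D=a+1.$$
A non-seed adopts at least $D$ steps after her earliest in-neighbor does. Call $(f,q)$ *aperiodic* if the possible values of $W+d^T$ have greatest common divisor 1. This always holds when $q<1$.

All networks in this section are acyclic and have $p_e=1$. Their sources are one rumor seed $s$ and a pool $X$ of volunteers. We identify $S\subseteq X$ with the assignment that makes its members true. Hidden constants and polynomial degrees may depend on $f$, $q$ and the clause width $r$.

### A. Delivering the Truth at an Exact Time

Let $Y\subseteq X$ and $t=iD+1$ with $i\ge1$. A *$(Y,t)$-pulse* into a user $z$ consists of $i$ new layers of $K\ge t$ users each. We add all edges from $Y$ to the first layer, from each layer to the next, and from the last layer to $z$.

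The pulse is silent if $S\cap Y=\emptyset$. Otherwise it delivers $K$ truth messages to $z$, none before time $t$. It *succeeds* if at least $\gamma K$ of them arrive at time $t$, where $\gamma=q^2\beta/8$.

**Lemma 2.** *If $S\cap Y\ne\emptyset$, the pulse succeeds with probability $1-O(1/K)$.*

*Proof.* Regard $Y$ as layer 0, and suppose a user in layer $j-1$ adopts at time $(j-1)D$. Independently with probability $qβ$, each user in layer $j$ receives her message after one step and has window $a$, and so adopts at time $jD$. In the last layer, we also require delay 1 to $z$, which gives probability $q^2\beta$. By Chernoff's bound, the total failure probability is at most $ie^{-\gamma K}\le Ke^{-\gamma K}$. □

### B. Testing One Clause

A *lane* lets the rumor through with small probability, and with much smaller probability when a given clause is satisfied.

**Lemma 3.** *Let $C$ be a clause over $X$ with at most $r$ literals. If $C$ contains a negation, assume that $f$ has a rise and $(f,q)$ is aperiodic. Given rational $\delta\in(0,1/2]$, one can construct in time $\mathrm{poly}(|X|,1/\delta)$ a network with an exit $z$ reachable from $s$, a rational $\theta\in[\delta^{O(1)},1]$ and a time $t^*=O(\log(1/\delta))$ with the following properties. For every nonempty $S\subseteq X$:*

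- *if $S$ falsifies $C$, then $z$ adopts $F$ by time $t^*$ with probability at least $\theta$;*
- *if $S$ satisfies $C$, then $z$ ever adopts $F$ with probability at most $\delta\theta$.*

*Proof.* Let $C^+$ and $C^-$ be the variables that occur positively and negatively in $C$. Let $L$ be a positive multiple of $D$, and put $J=L|C^-|$. For a constant $\ell$ large enough that all pulse times below are at least $D+1$, define
$$t_j=\ell D+j(D+1),\qquad 0\le j\le J.$$
Every pulse has its own users. We choose $L$ and $K$ at the end.

**Entrance.** A path of $\ell$ new users leads from $s$ and ends at $u_0$. We add a $(C^+,t_0-a)$-pulse into $u_0$. User $u_0$ never adopts before time $t_0$.

If $S\cap C^+=\emptyset$, she adopts $F$ at time $t_0$ with probability $\beta^\ell$. Otherwise a successful pulse gives her at least $\gamma K$ truth messages against at most one rumor message. She then adopts $F$ with probability $O(1/K)$.

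**Stages.** For $1\le j\le J$, connect $u_{j-1}$ to a new user $u_j$ through $K^2$ parallel relay users, each with $u_{j-1}$ as her only in-neighbor. Assign $L$ of these stages to each variable of $C^-$. The other inputs of $u_j$, described below, carry only truth.

Call $u_j$ *punctual* if she adopts $F$ at time $t_j$. A message takes at least $D+1$ steps to pass through a relay. By induction, $u_j$ cannot adopt $F$ before $t_j$, and she is punctual only if $u_{j-1}$ is. Let $\pi_j$ be the probability that $u_j$ is punctual given that $u_{j-1}$ is. It depends only on the randomness of stage $j$.

We claim that there are rational constants $0<\lambda\le\Lambda$ and $\mu\ge0$, with $\kappa:=\mu\Lambda^{r-1}/\lambda^r<1$, such that for large $K$ a stage assigned to $x$ can be built to satisfy
$$\lambda\le\pi_j\le\Lambda\ \text{ if }x\in S,\qquad \pi_j\le\mu\ \text{ if }x\notin S.\tag{1}$$

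**Case (i): $a=0$.** Choose $k$ with $f(k+1)>f(k)$. Since $D=1$, we may give $u_j$ an $(X,t_j-k)$-pulse and an $(\{x\},t_j-k-1)$-pulse. The first is never silent, because $S\ne\emptyset$.

Suppose $u_{j-1}$ is punctual. Except with probability $O(1/K)$, the non-silent pulses succeed and at least $\beta K^2/2$ rumor messages arrive at time $t_j$. User $u_j$ then decides at time $t_j$ exactly when her window is $k+1$ (if $x\in S$) or $k$ (if $x\notin S$). She holds at most $2K$ truth messages, so
$$\pi_j=\begin{cases}f(k+1)+O(1/K)&\text{if }x\in S,\\ f(k)+O(1/K)&\text{if }x\notin S.\end{cases}$$
Choosing $\lambda<f(k+1)<\Lambda$ and $\mu>f(k)$ close enough to these values gives (1) with $\kappa<1$.

**Case (ii): $a\ge1$.** By aperiodicity, each residue modulo $D$ is the sum of a nonempty finite list of possible values of $W+d^T$. Fix one list per residue, and take the list whose sum $\sigma$ satisfies $\sigma\equiv t_j-a-1\pmod D$. Add a path into $u_j$ with one new user per list entry. Give its first user an $(\{x\},t_j-a-\sigma)$-pulse.

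If $x\in S$, this path delivers its single message at time $t_j-a$ with probability at least a positive constant. Independently, $u_j$ has window $a$ with probability $\beta$, and some relay has window $a$ with probability at least $1/2$. If these events occur and $u_{j-1}$ is punctual, then $u_j$ decides at time $t_j$ and picks $F$ with probability at least $1/2$. Hence $\pi_j\ge\lambda$ for a constant $\lambda>0$.

If $x\notin S$ and $u_{j-1}$ is punctual, then $u_j$ hears nothing before $t_j$. She cannot decide before $t_j+a>t_j$. Thus (1) holds with $\mu=0$ and $\Lambda=1$.

**Exit.** Give $z$ an edge from $u_J$ and an $(X,t_J+D+1)$-pulse. This pulse exists because $D$ divides $t_J$. Put $t^*=t_J+D$.

If $u_J$ is punctual and $W_z=a$, then $z$ adopts $F$ at time $t^*$, before the pulse arrives. If $u_J$ adopts $F$ later, then $z$ decides at time $t_J+D+1$ or later, and adopts $F$ with probability $O(1/K)$. If $u_J$ adopts $T$, so does $z$.

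**Parameters.** Fix a rational $\beta_0\in(0,\beta]$ and let $\theta=\beta_0^{\ell+1}\lambda^J$. If $S$ falsifies $C$, then $S\cap C^+=\emptyset$ and $C^-\subseteq S$. The first assertion follows from (1).

Suppose $S$ satisfies $C$. If $S$ meets $C^+$, then $z$ adopts $F$ with probability $O(1/K)$, since this requires $u_0$ to adopt $F$. Otherwise some variable of $C^-$ lies outside $S$. As $J\le rL$,
$$\Pr[z\text{ adopts }F]\le\mu^L\Lambda^{J-L}+O(1/K)\le\kappa^L\lambda^J+O(1/K).$$
Choose $L=O(\log(1/\delta))$ with $\kappa^L\le\delta\beta_0^{\ell+1}/2$. Then take $K$ to be a sufficiently large constant multiple of $\lceil t^*+1/(\delta\theta)\rceil$. Both bounds become at most $\delta\theta$, and the size is polynomial. □

### C. Amplifying a Single Rumor Adoption

The next construction lets one timely rumor adoption prevail over many truth adoptions, even earlier ones. It is the only step that needs the truth to be slower.

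**Lemma 4.** *Let $q<1$ and let $f$ be arbitrary. Given users $z_1,\dots,z_N$, a time $t^*$ and $\delta\in(0,1/2]$, one can attach to them, in time $\mathrm{poly}(N,t^*,\log(1/\delta))$, a network without seeds whose output $o$ is reachable from every $z_i$. Conditionally on any adoption history of the $z_i$:*

- *if no $z_i$ adopts $F$, neither does $o$;*
- *if some $z_i$ adopts $F$ by time $t^*$, then $o$ adopts $F$ with probability at least $1-\delta$.*

*Proof.* Fix an integer $\omega>a$ with $\Pr[W\ge\omega]\le\beta/8$. Put $h=\lceil\log_2(4/\delta)\rceil$ and $\Delta=hD+\omega$. Create layers $A_1,\dots,A_h$ of $K$ users each and let $A_{h+1}=\{o\}$. Add all edges from each layer to the next.

Connect each $z_i$ to $A_1$ through its own *filter*. A filter is a sequence of $B$ blocks, each consisting of $M$ disjoint paths of $\ell$ users. User $z_i$ points to the first users of all paths in the first block. The last users of each block point to all first users of the next block, or to all of $A_1$ for the final block. Everyone in this filter copies the campaign of $z_i$. The first assertion is immediate.

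Since $q<1$, we can fix rationals with $q\beta<\beta_1<\beta_0\le\beta$ and $0<\zeta\le\beta_1-q\beta$. Choose, in order:

- the least $B$ with $N\zeta^{-(t^*+\Delta)}2^{-B}\le\delta/4$;
- $c=\lceil\log_2(4B/\delta)\rceil$;
- the least $\ell$ with $2c(\beta_1/\beta_0)^\ell\le1/2$;
- $M=\lceil c\beta_0^{-\ell}\rceil$.

Then $M\beta_1^\ell\le1/2$ and $M=c^{O(1)}$, so the filters have polynomial size.

**The rumor crosses quickly.** Let $z_i$ adopt $F$ by time $t^*$. Except with probability $B(1-\beta^\ell)^M\le Be^{-c}\le\delta/4$, each block of her filter contains a path whose windows all equal $a$. The rumor then first reaches $A_1$ at a time $t_1\le t^*+B\ell D+1$. It reaches all users of $A_1$ simultaneously.

**The truth falls behind.** Tracing first messages backward from a truth message to $A_1$ gives one of the $NM^B$ routes through the filters. The message arrives no earlier than $B\ell D+1+\sum\xi$. The sum has $B\ell$ independent terms $\xi=(d^T-1)+(W-a)$, one for each user on the route and her incoming edge.

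Each $\xi$ is a nonnegative integer that equals 0 with probability $q\beta$. Hence $\mathbb E[\zeta^\xi]\le\beta_1$. By Markov's inequality, the probability that some route has $\sum\xi\le t^*+\Delta$ is at most
$$NM^B\zeta^{-(t^*+\Delta)}\beta_1^{B\ell}\le\delta/4.$$
Outside these two failure events, no truth message reaches any layer before time $t_1+\Delta$.

**Late truth dies out.** Call a user *fast* if her window is $a$, and *slow* if it is at least $\omega$. By Hoeffding's inequality, some $K=O(\log(h/\delta))$ ensures the following except with probability $\delta/4$: each of $A_1,\dots,A_h$ has at least $\beta K/2$ fast users and at most $\beta K/4$ slow users. Condition on such windows and on the outcome of the filters.

By induction on $j\le h$, all windows in $A_j$ open at time $t_1+(j-1)D$. Indeed, if this holds for $j$, then users of $A_j$ who are not slow decide before $t_1+\Delta$ and adopt $F$. The fast ones decide first. Every window in $A_{j+1}$ therefore opens at time $t_1+jD$, with at least $\beta K/2$ rumor messages.

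Let $m_j$ be the expected number of truth adopters in $A_j$. A user of $A_{j+1}$ adopts $T$ with probability at most $m_j/(\beta K/2)$. In the first $h$ layers only slow users can adopt $T$, so $m_1\le\beta K/4$ and $m_{j+1}\le m_j/2$ for $j<h$. Thus $o$ adopts $T$ with probability at most $2^{-h}\le\delta/4$. The four errors total at most $\delta$. □

**Lemma 5.** *Let $q<1$. Let $\Phi$ be a conjunction of between 1 and $\nu$ clauses over $X$, each with at most $r$ literals. Suppose that $f$ has a rise or that $\Phi$ has no negations. One can construct in time $\mathrm{poly}(|X|,\nu)$ a network with an output $o$ such that, for $S\subseteq X$,*
$$\Pr[o\text{ adopts }F]\ \begin{cases}=1&\text{if }S=\emptyset,\\ \le1/\nu&\text{if }S\neq\emptyset\text{ satisfies }\Phi,\\ \ge1-2^{-\nu}&\text{if }S\text{ falsifies }\Phi.\end{cases}$$

*Proof.* Apply Lemma 3 to each clause $C$ with $\delta=1/(\nu^2(\nu+2))$, obtaining $\theta_C$. Take $\lceil(\nu+1)/\theta_C\rceil$ copies of its lane. The lanes share only their sources, so they behave independently. Attach Lemma 4 to all exits, using the largest $t^*$ and error $2^{-\nu-1}$.

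If $S=\emptyset$, every user reachable from $s$ adopts $F$. If a nonempty $S$ satisfies $\Phi$, the probability that some exit adopts $F$ is at most $\nu(\nu+2)\delta=1/\nu$. If a nonempty $S$ falsifies a clause, some exit adopts $F$ by time $t^*$ except with probability $e^{-\nu-1}$. Lemma 4 finishes both cases. □

## VI. Dichotomy and Hardness

**Characterization.** When $q=1$, we must allow for a change of time unit. Let $g=\gcd\{k+1:f(k)>0\}$ and define $f^*(j)=f(g(j+1)-1)$. When $q<1$, put $f^*=f$.

**Theorem 3.** *Fix $f$ and $q\in(0,1]$, and consider $\mathrm{TCIC}(f,q)$.*

1. *If $f^*$ is nonincreasing, then $\mathbb R$ is monotone on every network. It is also submodular if $q=1$.*
2. *If $f^*$ has a rise, there is a network on which $\mathbb R$ is neither monotone nor submodular. Moreover, given a network and a pool $X$, minimizing $\mathbb L(S)$ over all $S\subseteq X$ is NP-hard to approximate within any constant factor.*

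In the first case, the same selection problem is solved by recruiting the whole pool.

*Proof.* Let $q=1$. By induction, all adoption times are multiples of $g$. A user whose first message was sent at time $gi$, and whose window is $g(j+1)-1$, decides at time $g(i+j+1)$. She considers exactly the messages sent by time $g(i+j)$. Dividing adoption times by $g$ therefore gives $\mathrm{TCIC}(f^*,1)$, which is aperiodic. For every $q$, we may thus assume that $f=f^*$ and that $(f,q)$ is aperiodic.

Part 1 follows from Theorems 1 and 2.

For Part 2, take $X=\{x_0,x,y\}$ and the lane for $y\vee\neg x$ with $\delta=1/3$. Give the exit weight 1 and all other users weight 0. The loss is at least $\theta$ under $\{x_0,x\}$. It is at most $\theta/3$ under each of $\{x_0\}$, $\{x_0,y\}$ and $X$. The marginal gain of $x$ is thus at most $-2\theta/3$ at $\{x_0\}$ and at least $-\theta/3$ at $\{x_0,y\}$. Both properties fail.

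Next take a 3-SAT formula with $m$ clauses and a constant $c\ge1$. Add an unused variable, so that a satisfiable formula has a nonempty satisfying set. For each clause $C$, build $\lceil1/\theta_C\rceil$ lanes with $\delta=1/(4cm)$, and give weight 1 only to the exits. A nonempty satisfying set has loss at most $2m\delta=1/(2c)$. Every other set has loss at least 1. A $c$-approximation would therefore find a satisfying assignment whenever one exists. □

**Expressive Power.** When the truth is slower, monotonicity is the only constraint on the shape of $\mathbb R$ over a pool, and a single rise removes it.

**Theorem 4.** *Fix $f$ and $q<1$. Let $X$ be a finite nonempty set, and let $\varphi:2^X\to[0,1]$ satisfy $\varphi(\emptyset)=0$. The following are equivalent:*

1. *For every $\epsilon>0$, there is an $n$-user network containing $X$, with unit weights, on which $\mathrm{TCIC}(f,q)$ satisfies $|\mathbb R(S)/n-\varphi(S)|\le\epsilon$ for all $S\subseteq X$.*
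2. *Either $f$ has a rise or $\varphi$ is monotone.*

*The networks can be taken acyclic, with one rumor seed and all edge probabilities 1.*

*Proof.* If $f$ is nonincreasing, every limit of functions $\mathbb R/n$ is monotone by Theorem 1. Hence 1 implies 2.

For the converse, take an integer $\nu\ge\max(2^{|X|},3/\epsilon)$. For $1\le i\le\nu$, let $\Phi_i(S)$ be the condition $\varphi(S)\ge i/\nu$. Write $\Phi_i$ with one clause for each falsifying set $Z$, of which $\emptyset$ is one. In general, use the clause that excludes exactly $Z$. If $\varphi$ is monotone, use $\bigvee_{x\notin Z}x$, which has no negations.

Apply Lemma 5 to every $\Phi_i$ with $r=|X|$, sharing the sources. Give each output $o_i$ the same number of followers, each with $o_i$ as her only in-neighbor. As this number grows,
$$\frac{\mathbb R(S)}{n}\ \longrightarrow\ \frac1\nu\sum_{i=1}^{\nu}\Pr[o_i\text{ does not adopt }F].$$
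The limit is within $1/\nu$ of $\lfloor\nu\varphi(S)\rfloor/\nu$, and hence within $2/\nu<\epsilon$ of $\varphi(S)$. □

**Corollary 2.** *If $q<1$ and $f$ has a rise, then for every $\epsilon>0$ some unit-weight network has users $x,y$ with*
$$\mathbb R(\{x\}),\ \mathbb R(\{y\})\ge(1-\epsilon)n,\qquad \mathbb R(\{x,y\})\le\epsilon n.$$

For these parameters, both Theorem 1 of [1] and the lower bound in its Lemma 1 fail. The latter would imply $\mathbb R(S)\ge\max_{u\in S}\mathbb R(\{u\})$.

**Inapproximability.** The next result allows seeds anywhere in the network.

**Theorem 5.** *Fix $q<1$, a mass function $f$ with a rise, and $\epsilon\in(0,1/2)$. For $\mathrm{TCIC}(f,q)$ on acyclic networks with one rumor seed, edge probabilities 1 and weights in $\{0,1\}$, it is NP-hard to distinguish the following cases:*

- *some $S$ with $|S|\le n^\epsilon$ has $\mathbb R(S)\ge n^{1-\epsilon}$;*
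- *every $S\subseteq V\setminus S_F$ has $\mathbb R(S)\le|S|+1$.*

*Proof.* Take a 3-SAT formula $\Phi$ with an unused variable. Apply Lemma 5 with $\nu$ at least the size of $\Phi$, obtaining a network with $n_0=\mathrm{poly}(\nu)$ users. Fix an integer $c\ge2/\epsilon$ and take $Q=n_0^c$ copies that share only $s$ and $X$. Give weight 1 to the $Q$ outputs and weight 0 to everyone else. Then $Q\le n\le n_0^{c+1}$. We may take $\nu$ large enough that $\nu\ge2$ and $Q2^{-\nu}\le1$.

A nonempty satisfying set $S\subseteq X$ has $|S|\le n_0\le n^\epsilon$ and
$$\mathbb R(S)\ge Q/2\ge n_0^{c-1}\ge n^{1-\epsilon}.$$
Conversely, suppose that $S\cap X$ does not satisfy $\Phi$. At most $|S|$ copies contain a seed outside $X$. In every other copy, the output is rescued with probability at most $2^{-\nu}$. Hence $\mathbb R(S)\le|S|+1$. □

In this reduction, any seed set that rescues more than $|S|+1$ reveals a satisfying assignment. So even $\sqrt n$ seeds do not let an efficient algorithm approach what $n^\epsilon$ optimal seeds achieve, unless P = NP. This applies to FAIR-TLRM [1] already with fairness parameter 0.

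**Weighted-Cascade Probabilities.** The constructions above use $p_e=1$. Monotonicity can also fail under the probabilities $p_{u,v}=1/|N_{in}(v)|$ used in the experiments of [1], if meeting probabilities may vary by edge as in [2].

**Example 1.** Give every user window 1, and take the rumor path $s\to r\to c\to z_1\to\dots\to z_L$. Add an edge $x\to c$. For each $i$, add a private path from $y$ through $i+1$ new users into $z_i$. The truth delay is geometric with parameter $1/2$ on $x\to c$ and on the last edge of each private path. All other delays are 1. Edges into $c$ and into each $z_i$ have probability $1/2$, and the rest have probability 1.

Under $\{y\}$, a surviving rumor makes $z_i$ decide at time $2i+4$. She has heard the truth by then with probability $3/8$. Thus $z_L$ adopts $F$ with probability $\frac12(13/32)^L$.

Under $\{x,y\}$, with probability $1/32$, user $c$ hears $x$ at time 2 and adopts $F$ at time 3. A surviving rumor then makes $z_i$ decide at time $2i+3$, when she has heard the truth with probability $1/4$. Thus $z_L$ adopts $F$ with probability at least $\frac1{32}(14/32)^L$. Recruiting $x$ multiplies her risk by at least $(14/13)^L/16$, which is unbounded in $L$.

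## VII. Conclusion

In the homogeneous TCIC model with a slower truth, additional spreaders are harmless on every network exactly when the window's mass function is nonincreasing. Such windows behave as if users checked their messages on schedules of their own. Under any other window distribution, the loss reduction over a pool can take an essentially arbitrary shape. Among the window families proposed for TCIC, this separates uniform and decaying windows that start at zero from positive constant ones.

Our negative results are worst-case statements about directed networks. Two questions remain open: which window distributions are safe on all weighted-cascade networks, and which set functions arise when the campaigns have equal speeds and $f^*$ has a rise.

## References

[1] J. Fu, X. Chang, X. Ke, and L. Chen, "Fairness-aware engagement loss reduction in rumor mitigation," manuscript.

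[2] M. Simpson, F. Hashemi, and L. V. S. Lakshmanan, "Misinformation mitigation under differential propagation rates and temporal penalties," *PVLDB*, vol. 15, no. 10, pp. 2216–2229, 2022.

[3] C. Budak, D. Agrawal, and A. El Abbadi, "Limiting the spread of misinformation in social networks," in *WWW*, 2011.

[4] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *KDD*, 2003.

[5] S. Bharathi, D. Kempe, and M. Salek, "Competitive influence maximization in social networks," in *WINE*, 2007.

[6] T. Carnes, C. Nagarajan, S. M. Wild, and A. van Zuylen, "Maximizing influence in a competitive social network: A follower's perspective," in *ICEC*, 2007.

[7] W. Chen, W. Lu, and N. Zhang, "Time-critical influence maximization in social networks with time-delayed diffusion process," in *AAAI*, 2012.

[8] W. Lu, W. Chen, and L. V. S. Lakshmanan, "From competition to complementarity: Comparative influence diffusion and maximization," *PVLDB*, vol. 9, no. 2, pp. 60–71, 2015.

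[9] A. Borodin, Y. Filmus, and J. Oren, "Threshold models for competitive influence in social networks," in *WINE*, 2010.

[10] G. Tong, W. Wu, and D.-Z. Du, "On misinformation containment in online social networks," in *NeurIPS*, 2018.

[11] W. Chen and H. Zhang, "Complete submodularity characterization in the comparative independent cascade model," arXiv:1702.05218, 2017.

[12] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[13] O. Häggström and R. Pemantle, "Absence of mutual unbounded growth for almost all parameter values in the two-type Richardson model," *Stochastic Processes and their Applications*, vol. 90, pp. 207–222, 2000.

[14] E. F. Moore and C. E. Shannon, "Reliable circuits using less reliable relays," *Journal of the Franklin Institute*, vol. 262, 1956.
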